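# How Coarse Must a Projection Be to Retain a Low-Rank Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank gradient projection is motivated by the low rank of gradients, yet the error of the usual estimator does not depend on that rank. We ask when the stored sketch actually determines a low-rank gradient. For VLoRP, which reshapes an $n\times m$ gradient by a granularity factor $c$ before projecting it, we find the exact memory threshold at every granularity and rank. Until it approaches the parameter count, the threshold for rank $s$ is $\mathcal M=s+c^2(m-s)$. It then passes through a staircase of generalized Fibonacci ratios. For a $4096\times4096$ layer with $\mathcal M=256$, no $c\ge1/4$ identifies even rank one, whereas $c=1/8$ identifies rank 130, the maximum for any linear sketch of that size. The transition at $c\approx\sqrt{\mathcal M/m}$ persists for approximately low-rank gradients. On the coarse side, after a random rotation of the rows, a polynomial-time decoder asymptotically matches the best rank-$s$ error. On the fine side, every decoder loses a $1-\mathcal M/(c^2m)$ fraction of some rank-one gradient when $c\le1$.

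## 1. Introduction

Gradients and optimizer states account for much of the memory used in training large language models. Low-rank gradient projection (LoRP) replaces a gradient $G\in\mathbb R^{n\times m}$ by a thin matrix $GP$ (Hao et al., 2024; Zhao et al., 2024). Wang et al. (2025) introduced VLoRP, which first reshapes $G$ to size $nc\times(m/c)$ and then applies a Gaussian projection with $r$ columns. All configurations with the same memory budget $\mathcal M=cr$ store $n\mathcal M$ numbers.

Their back-projected estimator $G^o$ is unbiased, and their Proposition 3.2 gives
$$\mathbb E\|G^o-G\|^2=\frac{m+c}{\mathcal M}\|G\|^2. \tag{1}$$
This error barely depends on $c$. It is also the same for a rank-one matrix as for a full-rank one, although low rank is the reason given for expecting the projection to preserve the gradient. Equation (1), however, concerns only one way of reading the sketch. This raises a question about the sketch itself: **at which granularities does it determine a low-rank gradient?**

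Counting parameters suggests that $n\mathcal M>s(n+m-s)$ should suffice for rank $s$. We show that granularity imposes a second constraint, which can exceed this one by a factor of order $m$.

We contribute three results.

(i) We determine the threshold for unique recovery of a generic rank-$s$ gradient, for all dimensions and granularities (Theorem 3.2). The known threshold for unstructured Gaussian measurements is the endpoint $c=1/n$.

(ii) We prove a lower bound for every optimizer that sees gradients through such sketches, even if it chooses its projections adaptively (Proposition 3.3).

(iii) We give a stable decoder, **KernelCut**, that works up to this lower bound (Theorem 4.1 and Corollary 4.2). At the same sketch size, it yields an unbiased estimator for which $\|G\|^2$ in (1) is replaced by the squared distance from $G$ to rank $s$ (Theorem 4.3).

## 2. Background

**Various-Grained Projection.** For $c\ge1$, the VLoRP sketch is a rearrangement of $G(I_c\otimes P)$, an ordinary projection with $\mathcal M$ columns. If $\mathcal M<m$, some row vector $v\ne0$ satisfies $v(I_c\otimes P)=0$. Adding $y^\top v$ to $G$, with $y^\top$ in its column space, preserves the sketch and does not raise the rank. Thus no nonzero gradient is identifiable when $c\ge1$.

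We therefore write $c=1/k$, where $k$ divides $n$, and put $q=n/k$ and $r=k\mathcal M$. For a matrix $A$ with $n$ rows, let $A_i$ consist of rows $i,i+k,i+2k,\dots$. The reshaping of $A$ is $\tilde A=[A_1,\dots,A_k]$, and $\widetilde{AB}=\tilde A(I_k\otimes B)$. The stored sketch is
$$Y=\tilde GP=\sum_{i=1}^kG_iP_i\in\mathbb R^{q\times r}, \tag{2}$$
where $P_1,\dots,P_k\in\mathbb R^{m\times r}$ are the consecutive row blocks of $P$. We scale $P$ to have standard Gaussian entries. Norms are Frobenius norms, and $[G]_s$ is a best rank-$s$ approximation of $G$.

**Low-Rank Recovery.** A fixed rank-$s$ matrix is almost surely determined by more than $s(n+m-s)$ independent Gaussian measurements (Eldar et al., 2012). Rong et al. (2017) extend this to generic matrices and many other families of independently chosen measurements, and show that fewer than $s(n+m-s)$ measurements cannot suffice. Those sufficiency results do not cover (2), where all $q$ rows reuse the same $P$. Appendix C discusses other related work and the origins of our techniques.

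## 3. Identifying Low-Rank Gradients at Various Granularities

Section 3.1 explains why coarsening helps quadratically. Section 3.2 gives the exact threshold, and Section 3.3 bounds what can be achieved with too fine a projection. Proofs are in Appendix B.

### 3.1 Reading the Sketch through Its Kernel

If $Yx=0$, then $Px$ is a null vector of $\tilde G$, and it has length $km$. When $G$ has low rank, its $k$ pieces are typically all null vectors of $G$. Coarsening therefore gives $k$ times as many null vectors of $Y$, and each of them counts $k$ times. For a matrix $Z$ with consecutive $m$-row blocks $Z_1,\dots,Z_k$, write $\operatorname{Cut}(Z)=[Z_1,\dots,Z_k]$.

**Proposition 3.1.** *Let $G=UB$ have rank $s$, with $U\in\mathbb R^{n\times s}$ and $\operatorname{rank}\tilde U=ks\le r$. Let $K$ be an orthonormal basis matrix of $\ker Y$. Almost surely, the columns of $\operatorname{Cut}(PK)$ span a subspace of $\ker G$ of dimension $\min\{m-s,\ k^2(\mathcal M-s)\}$. If $\mathcal M\ge s+c^2(m-s)$, then $G$ can be recovered by linear algebra.*

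The rank hypothesis holds for generic $U$ when $n\ge k^2s$.

### 3.2 The Exact Threshold

Fix $k\ge2$ and define
$$z_0=0,\qquad z_1=1,\qquad z_{i+1}=kz_i-z_{i-1},\qquad \lambda=\tfrac12\bigl(k+\sqrt{k^2-4}\bigr).$$
For $k=3$, the $z_i$ are the alternate Fibonacci numbers $0,1,3,8,21,\dots$. The ratios $z_i/z_{i+1}$ increase to $1/\lambda$, and their reciprocals decrease to $\lambda$. Set
$$\mathcal S_k=[1/\lambda,\lambda]\cup\{z_i/z_{i+1},\ z_{i+1}/z_i: i\ge1\}\subset[1/k,k].$$

**Theorem 3.2.** *Let $k\ge2$ and $1\le s<\min\{n,m\}$. Let $\mu$ be the largest element of $\mathcal S_k$ not exceeding $n/(ks)$, and put*
$$\mathcal M^*=s+\frac{m-s}{k\mu}.$$
*For almost every rank-$s$ matrix $G$ and almost every $P$, consider the matrices of rank at most $s$ that have the same sketch as $G$.*

1. *If $\mathcal M>\mathcal M^*$, then $G$ is the only one.*
2. *If $\mathcal M=\mathcal M^*$, then $G$ is isolated among them.*
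3. *If $\mathcal M<\mathcal M^*$, then they contain a curve through $G$.*

The formula has three regimes.

**Limited by Granularity.** If $n\ge k^2s$, then $\mu=k$ and $\mathcal M^*=s+c^2(m-s)$. Proposition 3.1 is then exactly optimal.

**Limited by Parameter Count.** If $1/\lambda\le n/(ks)\le\lambda$, then $n\mathcal M^*=s(n+m-s)$. Reusing $P$ costs nothing compared with independent measurements.

**The Staircase.** Otherwise, $n/(ks)$ is rounded down to a ratio of consecutive $z_i$. Increasing the rank by one can then raise $\mathcal M^*$ by a constant fraction of $m$.

### 3.3 Cost of Finer Projection Granularity

Non-uniqueness alone would leave room for good approximate recovery. The next result excludes it. A *sketched optimizer* chooses at each step a point $W_t$, an orthogonal matrix $O_t$, and any $km\times k\mathcal M$ projection. It then observes the sketch of $O_t\nabla\mathcal L(W_t)$. Its choices may be randomized and adaptive, and its computation and memory are unrestricted.

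**Proposition 3.3.** *Let $k\ge1$ and $\mathcal L(W)=\frac12\|W-y^\top v\|^2$, where $y$ is a fixed unit row vector and $v\sim\mathcal N(0,I_m)$. After $T$ steps, the output $\hat W$ of any sketched optimizer satisfies*
$$\mathbb E\mathcal L(\hat W)\ge\Bigl(1-\frac{Tk^2\mathcal M}{m}\Bigr)\mathbb E\mathcal L(0).$$

The case $k=1$ covers every $c\ge1$. Taking $T=1$ shows that every decoder has relative mean squared error at least $1-k^2\mathcal M/m$ on some rank-one matrix.

For exact minimization, the bound is tight to within one step when $n\ge k^2$, $\mathcal M\ge1$ and $y$ is generic. Indeed, $T$ sketches at $W=0$ form one sketch of budget $T\mathcal M$, and Proposition 3.1 applies with $T=\lceil c^2m/\mathcal M\rceil+1$.

## 4. Stable Decoding and Optimization

We now allow arbitrary gradients. We first describe a decoder, then bound its error, and finally use it for gradient descent.

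**KernelCut.** The decoder splits the columns of $P$ into groups of sizes $\ell+h$ and $r_2$. From the first group it extracts $h$ approximate null vectors of $\tilde G$ and cuts them into $kh$ pieces. It estimates the row space of $G$ by the $d$ directions least represented among the pieces. It then fits $G$ on this space using the second group. Appendix A gives the algorithm.

**Error Guarantee.** Some condition on the rows is necessary, because a gradient supported on one row is seen through only $k\mathcal M$ numbers. For $U\in\mathbb R^{n\times s}$ with orthonormal columns, define its *spread* by
$$\theta=k\,\lambda_{\min}(\tilde U^\top\tilde U)\in[0,1].$$

**Theorem 4.1.** *Let $G$ be arbitrary, let $U$ have spread $\theta>0$, and put $R=(I-UU^\top)G$. Write $\tilde R=\tilde R_\parallel+\tilde R_\perp$, where $\tilde R_\parallel$ is the projection of $\tilde R$ onto the column space of $\tilde U$. Suppose that $\ell\ge ks+2$, $r_2\ge kd+2$, $d<m$, and*
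$$\gamma:=1-\sqrt{\frac m{kh}}-\sqrt{\frac\ell{kd}}>0.$$
*With $\alpha=\frac{ks}{\ell-ks-1}$ and $\beta=\frac{kd}{r_2-kd-1}$, the output $\hat G$ of KernelCut satisfies*
$$\mathbb E\|\hat G-G\|^2\le(1+\beta)\left[\|R\|^2+\frac{4\bigl(\|\tilde R_\parallel\|^2+\alpha\|\tilde R_\perp\|^2\bigr)}{\gamma^2\theta}+e^{-\gamma^2kh/32}\|G\|^2\right].$$

The bound involves no spectral gap or condition number. The spread condition can be removed by *row mixing*: sketch $OG$ for a Haar orthogonal matrix $O$, decode, and multiply by $O^\top$.

**Corollary 4.2.** *Consider a sequence of problems with $\mathcal M\le m$, $s=o(\mathcal M)$, $k^2s=o(n)$ and $\liminf k^2\mathcal M/m>1$. With row mixing and suitable parameters, KernelCut satisfies, uniformly over all $G$,*
$$\mathbb E\|\hat G-G\|^2\le(1+o(1))\|G-[G]_s\|^2+\varepsilon\|G\|^2,\qquad \varepsilon=e^{-\Omega(\min\{m,\,n/k\})}.$$

By Proposition 3.3, no decoder has this guarantee if $\limsup k^2\mathcal M/m<1$. The critical granularity is therefore $c=\sqrt{\mathcal M/m}$, including the constant.

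**Convergence Analysis.** To remove the bias of $\hat G$, reserve a third group $P^{(3)}$ of $r_3$ columns, with sketch $Y^{(3)}$, and back-project only the residual:
$$G^u=\hat G+\operatorname{Reshape}\Bigl(\tfrac1{r_3}\bigl(Y^{(3)}-\tilde{\hat G}P^{(3)}\bigr)P^{(3)\top},\,[n,m]\Bigr). \tag{3}$$
With row mixing, this is done before multiplying by $O^\top$.

**Theorem 4.3.** *In the setting of Corollary 4.2, suppose that $k^2\mathcal M/m\to\infty$. With total budget $\mathcal M$, the estimator $G^u$ is unbiased and*
$$\mathbb E\|G^u-G\|^2\le(1+o(1))\frac m{\mathcal M}\Bigl(\|G-[G]_s\|^2+\varepsilon\|G\|^2\Bigr).$$
*Let $\mathcal L$ be $L$-smooth and bounded below. Update $W_{t+1}=W_t-\eta G_t^u$ with fresh randomness, where $G_t=\nabla\mathcal L(W_t)$, and suppose that $\|G_t-[G_t]_s\|^2\le\tau\|G_t\|^2$ at every iterate. Then, for $\omega=(1+o(1))(\tau+\varepsilon)m/\mathcal M$ and $\eta=1/((1+\omega)L)$,*
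$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|G_t\|^2\le\frac{2(1+\omega)L}{T}\bigl(\mathcal L(W_0)-\inf\mathcal L\bigr).$$

The proof of Theorem 3.3 of Wang et al. (2025) gives this bound with $\omega=(m+c)/\mathcal M$. Haar projections, which Li et al. (2026) show to be optimal among instance-independent projections, give $\omega=m/\mathcal M-1$. Decoding multiplies this term by essentially the tail fraction $\tau$.

## 5. Thresholds at LLaMA Scale

Table 1 evaluates Theorem 3.2 for an attention matrix of LLaMA2-7B. The entries come from the formula; we ran no training experiments.

*Table 1. Thresholds for $n=m=4096$.*

| $c$ | $\mathcal M^*$, $s=1$ | $\mathcal M^*$, $s=16$ | $\mathcal M^*$, $s=128$ | Largest identifiable rank at $\mathcal M=256$ |
|---|---|---|---|---|
| $\ge1$ | 4096 | 4096 | 4096 | 0 |
| $1/2$ | 1024.8 | 1036 | 1120 | 0 |
| $1/4$ | 256.9 | 271 | 376 | 0 |
| $1/8$ | 65.0 | 79.8 | 252 | 130 |
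| $1/16$ | 17.0 | 31.9 | 252 | 130 |
| $1/64$ | 2.0 | 31.9 | 252 | 130 |

Over the configurations that Wang et al. test at $\mathcal M=256$, the factor in (1) stays between 16 and 17. The identifiable rank nevertheless jumps from 0 to 130 in a single halving of $c$.

The staircase is also visible at this size. For $c=1/2$, rank 1024 has $\mathcal M^*=1792$. Rank 1025 has $\mathcal M^*\approx2048.7$, although counting parameters predicts $1793.5$.

## 6. Conclusion

Granularity decides whether a sketch retains a low-rank gradient, and the threshold can be computed exactly. Coarse projections are the more informative ones. This is compatible with the empirical advantage of fine projections under ProjFactor, which does not attempt low-rank decoding.

Coarsening has a cost. Above the threshold, $P$ has about $m^2$ entries or more and should be regenerated from a seed. KernelCut also needs an $m\times m$ eigendecomposition for the layer being decoded. We have not given an efficient decoder for $n<k^2s$, nor decided uniqueness at $\mathcal M=\mathcal M^*$ in that range.

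## References

- Clarkson, K. and Woodruff, D. Numerical linear algebra in the streaming model. STOC, 2009.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Davies, M. and Eldar, Y. Rank awareness in joint sparse recovery. *IEEE Trans. Inf. Theory*, 2012.
- Eldar, Y., Needell, D. and Plan, Y. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 2012.
- Gaborit, P., Hauteville, A., Phan, D. H. and Tillich, J.-P. Identity-based encryption from codes with rank metric. CRYPTO, 2017.
- Gesmundo, F., Lysikov, V. and Steffan, V. Quantum max-flow in the bridge graph. arXiv:2212.09794, 2022.
- Halko, N., Martinsson, P.-G. and Tropp, J. Finding structure with randomness. *SIAM Review*, 2011.
- Hao, Y., Cao, Y. and Mou, L. Flora: Low-rank adapters are secretly gradient compressors. ICML, 2024.
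- Horváth, S. and Richtárik, P. A better alternative to error feedback for communication-efficient distributed learning. ICLR, 2021.
- Kac, V. Infinite root systems, representations of graphs and invariant theory. *Invent. Math.*, 1980.
- Lee, K., Srinivasa, R., Junge, M. and Romberg, J. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205, 2021.
- Li, Z., Ren, T., Zhang, Z., Chen, X. and Peng, Y. Optimal low-rank stochastic gradient estimation for LLM training. arXiv:2603.20632, 2026.
- Moulines, E., Duhamel, P., Cardoso, J.-F. and Mayrargue, S. Subspace methods for the blind identification of multichannel FIR filters. *IEEE Trans. Signal Process.*, 1995.
- Nayer, S. and Vaswani, N. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. arXiv:2102.10217, 2021.
- Reineke, M. Dimension expanders via quiver representations. arXiv:2202.07334, 2022.
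- Rong, Y., Wang, Y. and Xu, Z. Almost everywhere matrix recovery. arXiv:1707.09112, 2017.
- Schmidt, R. Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.*, 1986.
- Schofield, A. General representations of quivers. *Proc. London Math. Soc.*, 1992.
- Tropp, J., Yurtsever, A., Udell, M. and Cevher, V. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 2017.
- Wang, Y., Yang, Z., Chen, B. K., Pu, F., Li, B., Gao, T. and Kawaguchi, K. Memory-efficient LLM training by various-grained low-rank projection of gradients. arXiv:2505.01744, 2025.
- Zhao, J. et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.

## A. Algorithm of KernelCut

**Input:** $P=[P^{(1)},P^{(2)}]$ with $\ell+h$ and $r_2$ columns, the sketches $Y^{(i)}=\tilde GP^{(i)}$, and an output rank $d$.

1. Draw a standard Gaussian matrix $\Xi\in\mathbb R^{\ell\times q}$.
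2. From $\Xi Y^{(1)}$ alone, compute $K\in\mathbb R^{(\ell+h)\times h}$ with orthonormal columns and $\Xi Y^{(1)}K=0$.
3. Set $N=\operatorname{Cut}(P^{(1)}K)\in\mathbb R^{m\times kh}$.
4. Let $\hat V\in\mathbb R^{m\times d}$ hold orthonormal eigenvectors of $NN^\top$ for its $d$ smallest eigenvalues. Set $J=I_k\otimes\hat V$.

**Output:** $\hat G=\operatorname{Reshape}\bigl(Y^{(2)}(J^\top P^{(2)})^+J^\top,\,[n,m]\bigr)$.

## B. Proof of Theorems

### B.1 Proof of Proposition 3.1

We have $Y=\tilde U(I_k\otimes B)P$, and $\tilde U$ is injective. Hence $\ker Y=\ker\bigl((I_k\otimes B)P\bigr)$, which has dimension $r-ks$ almost surely. In particular, $BP_iK=0$ for every $i$.

The span in question does not depend on the choice of basis, so we may take $K$ to be a function of $(I_k\otimes B)P$. It is then independent of the components in $\ker B$ of the columns of the $P_i$. Thus $\operatorname{Cut}(PK)$ consists of $k(r-ks)=k^2(\mathcal M-s)$ independent standard Gaussian vectors in $\ker B=\ker G$. This proves the dimension formula.

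Once they span $\ker G$, the row space of $G$ is known. Taking $B$ to be a basis of it, we solve $Y=\tilde U(I_k\otimes B)P$ for $\tilde U$. The solution is unique because $(I_k\otimes B)P$ has full row rank. ∎

### B.2 Proof of Theorem 3.2

Vectors in this subsection are rows. A *system of shape $(a,b)$* is a $k$-tuple of complex $a\times b$ matrices $A_i$, that is, a representation of the Kronecker quiver. Subspaces $X\subset\mathbb C^a$ and $V\subset\mathbb C^b$ form an *invariant pair* if $XA_i\subset V$ for all $i$. The *type* of the pair is $(j,t)=(\operatorname{codim}X,\operatorname{codim}V)$.

A property is *generic* if it holds outside a proper algebraic subset. It then holds for almost every real system. The next two lemmas are classical in substance (Kac, 1980; Schofield, 1992), and we include proofs.

**Lemma B.1.** *For a generic system of shape $(a,b)$, the invariant pairs of type $(j,t)$ form a variety of dimension at most*
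$$e_{a,b}(j,t)=t(b-t)-(a-j)(kt-j).$$
*There are none if this number is negative.*

*Proof.* Pairs of subspaces of this type form a variety of dimension $j(a-j)+t(b-t)$. Invariance of a given pair imposes $k(a-j)t$ independent linear conditions on the system. The dimension of the incidence variety is therefore that of the space of systems plus $e_{a,b}(j,t)$. Apply the fiber dimension theorem. ∎

**Lemma B.2.** *For a generic system of shape $(q,s)$, every invariant pair has $j\ge\mu t$. Every real system of this shape has a real invariant pair with $t\ge1$ and $j\le\mu t$.*

*Proof.* Put $\psi(a,b)=a^2+b^2-kab$. We first show:

$(\ast)$ If $\psi(a,b)\le1$, then every invariant pair of a generic system of shape $(a,b)$ has $bj\ge at$.

Let $a_0=a-j$ and $b_0=b-t$. By Lemma B.1, $e=a_0j+b_0t-ka_0t\ge0$. Suppose that $D=at-bj=a_0t-b_0j\ge1$. Then $a_0,t\ge1$. Direct expansion gives
$$a_0\psi(j,t)=je+tD,\qquad t\,\psi(a_0,b_0)=b_0e+a_0D,$$
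$$\psi(a,b)=\psi(a_0,b_0)+\psi(j,t)+2e+kD.$$
The first two identities show that $\psi(j,t)$ and $\psi(a_0,b_0)$ are positive. The third then gives $\psi(a,b)>k$, a contradiction. This proves $(\ast)$.

If $q/s\in[1/\lambda,\lambda]$, then $\psi(q,s)\le0$ and $\mu=q/s$. The first claim is $(\ast)$, and the pair of zero subspaces proves the second.

Otherwise $\mu=a/b$, where $(a,b)$ is $(z_i,z_{i+1})$ or $(z_{i+1},z_i)$. Put $(a',b')=(b,kb-a)$. The ratio $a'/b'$ is the next element of $\mathcal S_k$, or $1/0=\infty$ if $\mu=k$. Thus $a/b\le q/s<a'/b'$. The recurrence gives $\psi(a,b)=\psi(a',b')=a'b-ab'=1$, so
$$(q,s)=\nu(a,b)+\nu'(a',b'),\qquad \nu=a's-b'q\ge1,\quad \nu'=bq-as\ge0.$$

Choose real systems $C,C'$ of shapes $(a,b),(a',b')$ that satisfy $(\ast)$. All their invariant pairs have $j\ge\mu t$. This property passes to direct sums: intersecting a pair with one summand and projecting it to the other gives two invariant pairs whose types add up to the original type. It therefore holds for $C^{\oplus\nu}\oplus C'^{\oplus\nu'}$, which has shape $(q,s)$. Having an invariant pair of a given type is a Zariski closed condition, because Grassmannians are projective. This proves the first claim.

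Now let $A$ be any real system of shape $(q,s)$. Consider the linear equations $A_iS'=SC_i$ in $S\in\mathbb R^{q\times a}$ and $S'\in\mathbb R^{s\times b}$. The unknowns outnumber the equations by $qa+sb-kqb=\nu\ge1$, so there is a nonzero solution. Let $j=\operatorname{rank}S$ and $t=\operatorname{rank}S'$.

The left kernels of $S$ and $S'$ form an invariant pair of $A$ of type $(j,t)$. Their row spaces form an invariant pair of $C$ of type $(a-j,b-t)$. By $(\ast)$, $j\le\mu t$. Since $(j,t)\ne(0,0)$, we have $t\ge1$. ∎

**Setup.** Write $G=UB$. After an invertible change of coordinates on $\mathbb R^m$, absorbed into each $P_i$, we may assume that $B=[I_s,0]$. This preserves ranks and null sets. Let $V=\mathbb R^s\times0$ be the row space of $G$. Fix $U$ so that the system $(U_i)$ satisfies both lemmas. Put
$$p=m-s,\qquad u=r-ks,\qquad w=u/p.$$
The sign of $\mathcal M-\mathcal M^*$ is that of $\mu w-1$.

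Let $P'\in\mathbb R^{ks\times r}$ stack the first $s$ rows of each $P_i$, and let $P_i''$ be the remaining rows of $P_i$. If $u<0$, choose $\Delta\neq0$ with $\tilde\Delta P'=0$. The line $[U+x\Delta,0]$, $x\in\mathbb R$, proves part 3 in this case.

Assume now that $u\ge0$. Almost surely $P'$ has full row rank, so $P$ is injective on $V^k$. Let $K\in\mathbb R^{r\times u}$ be an orthonormal basis of $\ker P'$, and put $N_i=P_i''K$. Given $P'$, the system $(N_i)$ of shape $(p,u)$ is standard Gaussian. It therefore satisfies Lemma B.1 almost surely.

**Parts 1 and 2.** Here $\mu w\ge1$. Suppose that $G'\ne G$ has rank at most $s$ and the same sketch. Choose an $s$-dimensional space $V'$ containing its rows. Since $P$ is injective on $V^k$, we have $V'\ne V$. Call such a space $V'$ a *competitor*.

For any $s$-dimensional $V'\ne V$, define
$$V_0=V\cap V',\qquad X=\{x\in\mathbb R^q:x\tilde G\in(V')^k\}.$$
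Then $(X,V_0)$ is an invariant pair of $(U_i)$. We call its type $(j,t)$ the type of $V'$. We have $1\le t\le p$ and $j\le q$, and Lemma B.2 gives $j\ge\mu t>0$. Also $g:=kt-j\ge0$, since $X$ is the kernel of a linear map into $(V/V_0)^k$.

*Step 1: a dimension count.* The space $\mathcal Z=\mathbb R^q\tilde G+(V')^k$ has dimension $ks+j$. If $V'$ is a competitor, then $\mathcal ZP\subset(V')^kP$, so
$$\dim\mathcal ZP\le ks. \tag{4}$$
For fixed $V'$, this is a rank condition on a $(ks+j)\times r$ matrix, and it has codimension $ju$ in the space of $P$.

Given $V_0$, the space $V'$ lies in a Grassmannian of dimension $tp$. The real points of a variety have dimension at most its complex dimension. By Lemma B.1, the spaces $V'$ of type $(j,t)$ thus form a semialgebraic set of dimension at most $e_{q,s}(j,t)+tp$. The pairs $(V',P)$ of this type that satisfy (4) have dimension at most $kmr+\chi$, where
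$$\chi=t(s-t)-(q-j)g+tp-ju. \tag{5}$$

*Step 2: a restriction on the type.* We claim that every competitor satisfies
$$g\ge tw. \tag{6}$$
By (4), $P$ annihilates a $j$-dimensional subspace of $\mathcal Z\subset(V+V')^k$. Hence $(V+V')^kP$ has dimension at most $k(s+t)-j=ks+g$. It contains the $ks$-dimensional space $V^kP$, which $K$ annihilates. Let $\mathcal T\subset\mathbb R^p$ be the projection of $V'$ onto the last $p$ coordinates. Then $\dim\mathcal T=t$, and
$$\dim\sum_i\mathcal TN_i=\dim\bigl((V+V')^kPK\bigr)\le g.$$

If $g\le u$, the system $(N_i)$ therefore has an invariant pair of type $(p-t,u-g)$. Lemma B.1 gives $t(p-t)\ge j(u-g)$. If $g>u$, this inequality is trivial. In both cases,
$$j(g-tw)\ge ju-t(p-t)-jtw=(p-t)(jw-t)\ge0,$$
because $jw\ge\mu wt\ge t$. This proves (6).

*Step 3: conclusion.* Substituting (6) into (5) and using $q\ge j$, we obtain
$$\chi\le t(s-qw)-(p-t)(jw-t)\le ts(1-\mu w).$$
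The last inequality uses $q\ge\mu s$.

If $\mathcal M>\mathcal M^*$, then $\chi<0$ for each of the finitely many types allowed by (6). The matrices $P$ that admit a competitor form a null set, which proves part 1.

If $\mathcal M=\mathcal M^*$, then $\chi\le0$, so almost every $P$ admits only finitely many competitors. Solutions $G'\ne G$ converging to $G$ would give competitors converging to $V$. This is impossible, which proves part 2.

**Part 3.** Here $\mu u<p$. Near $G$, parametrize the rank-$s$ matrices as $(U+\Delta)[I_s,\Phi]$ with $\Phi\in\mathbb R^{s\times p}$. The differential of the sketch map is
$$(\Delta,\Phi)\mapsto\tilde\Delta P'+\sum_iU_i\Phi P_i''.$$
The matrices $\tilde\Delta P'$ are exactly those annihilated on the right by $K$. The differential is therefore injective if and only if the map
$$\Phi\mapsto\sum_iU_i\Phi N_i \tag{7}$$
is injective.

By Lemma B.2, $(U_i)$ has a real invariant pair $(X,V_0)$ with $t\ge1$ and $j\le\mu t$. The matrices $\Phi$ with $V_0\Phi=0$ form a space of dimension $tp$. Their images under (7) vanish on $X$, so they lie in a space of dimension $ju\le\mu tu<tp$. Thus (7) has a nonzero kernel.

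By Fubini's theorem, for almost every $P$ the differential has a nonzero kernel at almost every $G$. Its rank is locally constant outside a null set, since the sketch map is analytic. The constant rank theorem then gives a fiber of positive dimension through almost every $G$. ∎

### B.3 Proof of Proposition 3.3

Condition on the optimizer's internal randomness. Given the past, the next sketch is a function of $vP_1,\dots,vP_k$, where $P$ is the current projection. The output therefore depends on $v$ through at most $D=Tkr=Tk^2\mathcal M$ adaptively chosen linear functionals.

We may assume that $D<m$. By orthogonalizing and revealing more information if necessary, we may also assume that there are exactly $D$ functionals and that they are orthonormal. By induction on the queries, the component of $v$ orthogonal to them is conditionally standard Gaussian. Hence $\mathbb E\|\hat W-y^\top v\|^2\ge m-D$, whereas $\mathbb E\|y^\top v\|^2=m$. ∎

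### B.4 Proof of Theorem 4.1

We use the following facts about a standard Gaussian matrix $\Gamma\in\mathbb R^{a\times b}$ (Davidson and Szarek, 2001; Halko et al., 2011).

- **(G1)** If $a\le b$, then $\mathbb E\sigma_{\min}(\Gamma)\ge\sqrt b-\sqrt a$ and $\mathbb E\sigma_{\max}(\Gamma)\le\sqrt b+\sqrt a$.
- **(G2)** A $\kappa$-Lipschitz function of $\Gamma$ deviates from its mean by more than $x$ in a given direction with probability at most $e^{-x^2/(2\kappa^2)}$.
- **(G3)** For fixed $A,B$, we have $\mathbb E\|A\Gamma B\|^2=\|A\|^2\|B\|^2$. If $b\ge a+2$, then $\mathbb E\|\Gamma^+\|^2=a/(b-a-1)$.

Write $G=H+R$, where $H=UB$ and $B=U^\top G$. Singular values are listed in decreasing order.

**The law of $N$.** Condition on $\Xi$. Let $\Pi$ be the orthogonal projector onto the row space of $\Xi\tilde G$, which has dimension at most $\ell$. The matrix $K$ depends only on $\Pi P^{(1)}$ and satisfies $\Pi P^{(1)}K=0$. Moreover, $(I-\Pi)P^{(1)}$ is independent of $\Pi P^{(1)}$. In distribution, we may therefore write
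$$N=\operatorname{Cut}\bigl((I-\Pi)Z\bigr),$$
where $Z\in\mathbb R^{km\times h}$ is standard Gaussian and independent of $\Xi$.

**$N$ is large in all but $d$ directions.** Weyl's inequality gives
$$\sigma_{m-d}(N)\ge\sigma_m(\operatorname{Cut}Z)-\sigma_{d+1}(\operatorname{Cut}(\Pi Z))\ge\sigma_m(\operatorname{Cut}Z)-\frac{\|\Pi Z\|}{\sqrt d}.$$
The right side is 2-Lipschitz in $Z$. By (G1), its mean is at least $\sqrt{kh}-\sqrt m-\sqrt{\ell h/d}=\gamma\sqrt{kh}$. By (G2), the event
$$\mathcal E=\{\sigma_{m-d}(N)\ge\gamma\sqrt{kh}/2\}$$
fails with probability at most $e^{-\gamma^2kh/32}$. On $\mathcal E$ we have $NN^\top\succeq\frac{\gamma^2kh}4(I-\hat V\hat V^\top)$, and hence
$$\|H(I-\hat V\hat V^\top)\|^2\le\frac4{\gamma^2kh}\|HN\|^2. \tag{8}$$

**$N$ is small on the signal.** By the definition of spread,
$$\|HN\|^2=\|(I_k\otimes B)(I-\Pi)Z\|^2\le\frac k\theta\|\tilde H(I-\Pi)Z\|^2.$$
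Let $Q\in\mathbb R^{q\times ks}$ be an orthonormal basis of the column space of $\tilde U$. Almost surely $\tilde H=Q(\Xi Q)^+\Xi\tilde H$. Since $\Xi\tilde G(I-\Pi)=0$, it follows that
$$\tilde H(I-\Pi)=-Q\bigl(Q^\top\tilde R+(\Xi Q)^+\Xi\tilde R_\perp\bigr)(I-\Pi).$$
The matrix $\Xi\tilde R_\perp$ is centered and independent of $\Xi Q$. Applying (G3) first to $Z$ and then to $\Xi$ gives
$$\mathbb E\|HN\|^2\le\frac{kh}\theta\bigl(\|\tilde R_\parallel\|^2+\alpha\|\tilde R_\perp\|^2\bigr). \tag{9}$$

**The final fit.** Condition on $\hat V$, which is independent of $P^{(2)}$, and put $F=\tilde G(I-JJ^\top)$. Then
$$\tilde{\hat G}-\tilde G=-F+FP^{(2)}(J^\top P^{(2)})^+J^\top.$$
The two terms are orthogonal, and $FP^{(2)}$ is independent of $J^\top P^{(2)}$. By (G3),
$$\mathbb E\bigl[\|\hat G-G\|^2\mid\hat V\bigr]=(1+\beta)\|F\|^2=(1+\beta)\|G(I-\hat V\hat V^\top)\|^2. \tag{10}$$

Since $H^\top R=0$, the last squared norm is at most $\|R\|^2+\|H(I-\hat V\hat V^\top)\|^2$. It is also at most $\|G\|^2$. Use the first bound on $\mathcal E$, together with (8) and (9), and the second bound off $\mathcal E$. ∎

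### B.5 Proof of Corollary 4.2

Choose
$$d=\lceil\sqrt{s\mathcal M}\rceil,\qquad \ell=\lceil k\sqrt{sd}\rceil,\qquad r_2=\lceil k\sqrt{d\mathcal M}\rceil,\qquad h=r-\ell-r_2.$$
Then $\alpha$, $\beta$ and $\ell/(kd)$ tend to zero, and $h=(1-o(1))k\mathcal M$. Hence $\gamma$ is bounded away from zero, and $e^{-\gamma^2kh/32}=e^{-\Omega(m)}$.

Let $U_0$ hold $s$ leading left singular vectors of $G$. We apply Theorem 4.1 to $OG$, with $U=OU_0$ and $R=O(G-[G]_s)$.

The matrix $U$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard Gaussian $\Gamma\in\mathbb R^{n\times s}$. In this representation, $\theta\ge k\,\sigma_{\min}(\tilde\Gamma)^2/\sigma_{\max}(\Gamma)^2$. Eventually $n\ge16k^2s$. Then (G1) and (G2) give $\sigma_{\min}(\tilde\Gamma)\ge\sqrt q/2$ and $\sigma_{\max}(\Gamma)\le3\sqrt n/2$, except with probability at most $2e^{-q/32}$. Outside this exceptional event, $\theta\ge1/9$. When $\theta<1/9$, we instead bound the error by $(1+\beta)\|G\|^2$ using (10).

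It remains to bound $\tilde R_\parallel$. Consider the space of columns $x\in\mathbb R^n$ whose pieces $x_1,\dots,x_k$ all lie in the column space of $\tilde U$. It has dimension $k^2s$ almost surely and contains the columns of $U$. The projection of $R$ onto it has norm $\|\tilde R_\parallel\|$. Given $U$, each column of $R$ is uniform on a sphere in the orthogonal complement of $U$. Therefore
$$\mathbb E\bigl[\|\tilde R_\parallel\|^2\mid U\bigr]=\frac{k^2s-s}{n-s}\|R\|^2=o(1)\|R\|^2.$$
Substituting into Theorem 4.1 completes the proof. ∎

### B.6 Proof of Theorem 4.3

Give KernelCut a budget $\mathcal M'=o(\mathcal M)$ with $s=o(\mathcal M')$ and $k^2\mathcal M'/m\to\infty$. This leaves $r_3=(1-o(1))k\mathcal M$ columns.

Conditionally on $O$ and $\hat G$, the second term of (3) is the VLoRP estimator of $G-\hat G$ with $r_3$ columns. Hence $G^u$ is unbiased, and (1) gives
$$\mathbb E\|G^u-G\|^2=\frac{km+1}{r_3}\,\mathbb E\|G-\hat G\|^2.$$
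Corollary 4.2 now gives the variance bound.

Under the tail assumption, $\mathbb E[\|G_t^u\|^2\mid W_t]\le(1+\omega)\|G_t\|^2$. By smoothness,
$$\mathbb E[\mathcal L(W_{t+1})\mid W_t]\le\mathcal L(W_t)-\Bigl(\eta-\frac{L\eta^2(1+\omega)}2\Bigr)\|G_t\|^2=\mathcal L(W_t)-\frac\eta2\|G_t\|^2.$$
Take expectations and sum over $t$. ∎

## C. Related Works

### C.1 Sketching Low-Rank Matrices

Storing both a left and a right sketch gives relative-error low-rank approximation (Clarkson and Woodruff, 2009; Tropp et al., 2017). When the sketch can be redesigned, this is computationally cheaper than KernelCut. Another line of work measures each column with its own independent matrix (Lee et al., 2021; Nayer and Vaswani, 2021). Our results concern a single shared projection, which is what creates the $c^2$ law and the staircase.

The pseudoinverse calculations in Appendix B.4 follow Halko et al. (2011) and Tropp et al. (2017). The correction (3) is the induced compressor of Horváth and Richtárik (2021).

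### C.2 Subspace Methods

Recovering a signal from the null space of its measurements is the principle of MUSIC (Schmidt, 1986), also used in joint sparse recovery (Davies and Eldar, 2012). Moulines et al. (1995) rearrange null vectors for blind channel identification. Over finite fields, rank support learning (Gaborit et al., 2017) asks for a common support from many syndromes, and it becomes linear algebra once there are enough of them. Proposition 3.1 rests on the same idea. Theorems 3.2 and 4.1 treat the cases where it does not apply directly: too few rows to expose the whole signal space, and gradients that are not exactly low-rank.

### C.3 Kronecker Quivers

The ratios in $\mathcal S_k$ come from Kac's (1980) decomposition of generic representations. Schofield (1992) and Reineke (2022) characterize the dimensions of generic subrepresentations. Gesmundo et al. (2022) study the generic rank of the linear map (7), as the quantum max-flow of the bridge graph, and the sequence $z_i$ appears in their answer.

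These works bear on the linearization of our problem, and hence on whether a solution is isolated. Part 1 of Theorem 3.2 must also exclude distant solutions of the nonlinear problem, which is the purpose of the count (5) and the restriction (6).
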